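# Almost Everywhere Divergence of Gaussian Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbour and local averaging estimates of a regression function converge at almost every input, whatever the input distribution. Kernel ridge regression is known to be universally consistent in mean square. We show that it does not share the almost everywhere property. For the Gaussian kernel on $\mathbb R^d$, $d\ge2$, we construct a compactly supported input distribution and a continuous regression function for which the estimate oscillates between $-\infty$ and $+\infty$ at almost every input. This holds for all power-law choices of the regularisation parameter, with a fixed or polynomially shrinking bandwidth, and it carries over to conditional mean embeddings and Gaussian process posterior means. For a fixed kernel we also find the exact smoothness threshold: a spectral weight of order $(\log\log)^2$ ensures almost everywhere convergence, and no weight of smaller order does so for the Gaussian kernel.

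## 1 Introduction

Regularised least squares in a reproducing kernel Hilbert space (RKHS) is a basic method of nonparametric regression [26]. One formula gives the kernel ridge estimate, the posterior mean of a Gaussian process [22] and, with RKHS-valued responses, the empirical conditional mean embedding (CME) [25, 10, 20]. With a universal kernel and suitable regularisation, it is consistent in mean square for every distribution with bounded responses [26, 20].

These estimates are used by evaluating them at a given input. Mean-square consistency says that the set of badly predicted inputs has small probability at each large sample size. It allows this set to move, and to return to every input infinitely often. For nearest-neighbour and local averaging estimates, such behaviour was excluded by Devroye [3] and by Greblicki, Krzyżak and Pawlak [9]; see [11, Chapter 25]. The resulting property is called *universal pointwise consistency*.

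To our knowledge, it has remained undecided whether kernel ridge regression with a standard kernel has this property. The available pointwise guarantees place the target in the RKHS or in a related power space [25, 8, 24, 7, 15]. We take our setting from Park and Muandet [20], who define the CME as a Hilbert space-valued conditional expectation and estimate it by regression in $L^2$. Their target exists without range assumptions and is determined up to a null set, so almost everywhere convergence is the appropriate pointwise question. By its spectral expansion, the regularisation path is a family of random variables that behaves like a sequence of nested $L^2$ projections. Nested conditional expectations converge almost surely, but general nested projections need not. The issue is which projections a given kernel can produce.

Our main result is that the Gaussian kernel in the plane produces divergent ones, so that the answer is negative (Theorem 3.1). The same construction shows that a doubly logarithmic smoothness condition, which suffices for every bounded universal kernel (Theorem 4.1), cannot be weakened. We also record that some kernels need no smoothness condition (Theorem 4.2).

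Section 5 describes the construction, and the proofs are collected in Appendices A and B.

## 2 Preliminaries

Let $Z$ take values in a measurable space $\mathcal Z$ with a countably generated $\sigma$-algebra, and let $P_Z$ be its law. Let $k$ be a measurable kernel on $\mathcal Z$ with $k(z,z)\le1$ and a separable RKHS $\mathcal H$. The response $Y$ is square-integrable with values in a separable Hilbert space $\mathcal Y$, and $(Z_i,Y_i)$, $i\geq1$, are independent copies of $(Z,Y)$.

### 2.1 Conditional mean embeddings and ridge regression

**Definition 2.1** (following [20, Definition 3.1 and Theorem 4.1]). The *regression function* is the element $F\in L^2(P_Z;\mathcal Y)$ with $F(Z)=\mathbb E[Y\mid Z]$. If $Y=k_{\mathcal X}(X,\cdot)$ for a random variable $X$ and a kernel $k_{\mathcal X}$, then $F(Z)$ is the *CME* of $X$ given $Z$.

Let $\mathcal G$ be the $\mathcal Y$-valued RKHS with kernel $k(\cdot,\cdot)\mathrm{Id}$. The ridge estimate is

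$$\hat F_{n,\lambda}=\arg\min_{G\in\mathcal G}\ \frac1n\sum_{i=1}^n\|Y_i-G(Z_i)\|^2+\lambda\|G\|_{\mathcal G}^2. \tag{1}$$

Explicitly, $\hat F_{n,\lambda}(z)=\sum_i\beta_i(z)Y_i$, where $\beta(z)=(\mathbf K+n\lambda\mathbf I)^{-1}(k(Z_i,z))_{i\le n}$ and $\mathbf K$ is the Gram matrix. Replacing the average in (1) by an expectation defines $F_\lambda$. For real responses we write $m$, $\hat m_{n,\lambda}$ and $m_\lambda$.

### 2.2 Spectral weights

Let $\sigma_i\in(0,1]$ be the nonzero eigenvalues of the integral operator of $k$ on $L^2(P_Z)$, with orthonormal eigenfunctions $e_i$. With $c_i=\mathbb E[e_i(Z)F(Z)]$, we have

$$F_\lambda=\sum_i\frac{\sigma_i}{\sigma_i+\lambda}\,e_i\,c_i\quad\text{in }L^2(P_Z;\mathcal Y). \tag{2}$$

If $\mathcal H$ is dense in $L^2(P_Z)$, then $F=\sum_ie_ic_i$. Density holds for every $P_Z$ when $k$ is Gaussian or Laplacian. Every $g\in\mathcal H$ satisfies $\sum_i\langle g,e_i\rangle_{L^2}^2/\sigma_i\le\|g\|_{\mathcal H}^2$. See [26, Chapter 4] and [7] for this background.

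For a nondecreasing $w:[1,\infty)\to[0,\infty)$, put

$$\|F\|_w^2=\sum_i w(1/\sigma_i)\,\|c_i\|^2 .$$

The usual source conditions take $w(u)=u^\beta$. The weight that matters here is

$$w_*(u)=\big(\log\log(16u)\big)^2 .$$

### 2.3 Pointwise consistency

**Definition 2.2.** A sequence of estimates is *universally pointwise consistent* if, for every law of $(Z,Y)$ with $\|Y\|\le1$, with probability one it converges to $F(z)$ at $P_Z$-almost every $z$.

**Definition 2.3.** A positive sequence $(\lambda_n)$ is *gradual* if $\lambda_n\to0$ and $\inf_n\lambda_{n+1}/\lambda_n>0$.

Examples are $n^{-a}$ for any $a>0$, $1/\log(n+1)$ and $e^{-n}$.

## 3 Almost everywhere divergence

The Gaussian kernel with bandwidth $\gamma$ is $\exp(-|z-z'|^2/2\gamma^2)$. We denote its RKHS by $\mathcal H_\gamma$.

**Theorem 3.1.** *Let $d\ge2$, $\gamma_0>0$ and $b\ge0$, and compute $\hat m_{n,\lambda}$ with the Gaussian kernel of bandwidth $\gamma_0\lambda^b$. There are a compactly supported law $P_Z$ on $\mathbb R^d$, a continuous function $m:\mathbb R^d\to[\frac14,\frac34]$ and a set $\mathcal D$ with $P_Z(\mathcal D)=1$ such that the following holds.*

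*Let $Y$ be any square-integrable response with $\mathbb E[Y\mid Z]=m(Z)$. With probability one, for every gradual sequence $(\lambda_n)$ and every $z\in\mathcal D$,*

$$\limsup_{n\to\infty}\hat m_{n,\lambda_n}(z)=+\infty,\qquad\liminf_{n\to\infty}\hat m_{n,\lambda_n}(z)=-\infty .$$

*If $b=0$ and a nondecreasing weight with $w(u)=o(w_*(u))$ as $u\to\infty$ is given, we can also arrange that $\|m\|_w<\infty$.*

The theorem covers noiseless data, and the sequence $(\lambda_n)$ may depend on the sample. For a deterministic sequence, the proof gives deterministic subsequences along which the estimate at $z$ tends to $\pm\infty$. Convergence in probability therefore also fails at every $z\in\mathcal D$.

**Corollary 3.2.** *Take $P_Z$ and $m$ from Theorem 3.1 with $b=0$, and let $(\lambda_n)$ be gradual. With probability one, each of the following holds at $P_Z$-almost every $z$.*

1. *Let $X\in\{-1,1\}$ satisfy $\mathbb E[X\mid Z]=m(Z)$, and let $k_{\mathcal X}$ be Gaussian. Then the empirical CME of $X$ given $Z$ satisfies $\limsup_n\|\hat F_{n,\lambda_n}(z)\|=\infty$.*
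2. *The classifier $\operatorname{sign}\hat m_{n,\lambda_n}(z)$ trained on these labels changes its decision infinitely often, although $P(X=1\mid Z)\ge5/8$.*
3. *For observations of $m$ with independent Gaussian noise of known positive variance, the posterior mean at $z$ under the centred Gaussian process prior with covariance $k$ is unbounded in $n$.*
4. *The partial sums of $\sum_ic_ie_i(z)$, taken in order of decreasing eigenvalue, are unbounded.*

### 3.1 Comparison with existing results

The operator-based theory proves convergence of the CME at a fixed input under range assumptions [25, 8]. Klebanov, Schuster and Sullivan [12] weaken the assumptions and obtain mean-square convergence of finite-rank approximations under a density condition. Park and Muandet [20, Theorem 4.4] prove universal consistency of (1) in excess risk, which equals the squared $L^2$ error. Uniform convergence is known under power-type source conditions [24, 7, 15]. Theorem 3.1 shows that the universal result cannot be upgraded to almost everywhere convergence, even for continuous targets.

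Pointwise failures are known for unregularised Gaussian interpolation at prescribed nodes, including a Runge phenomenon [21] and the inconsistency of kriging for some continuous functions [28]. In our setting the inputs are independent samples, the failure occurs at almost every point of their own distribution, and the regularisation may be strong enough for mean-square consistency.

Three earlier ideas enter the construction.

- **Divergent orthogonal series.** Menshov [16] obtained these from the logarithmic growth of truncated Hilbert matrices. His theorem would readily give a counterexample for a kernel designed around a chosen orthonormal system. Here the kernel is prescribed and only the distribution is free. Our use of successive vanishing conditions was suggested by the related growth of Malmquist–Takenaka partial sums [17].
- **The flat limit.** On a very small cluster of points, smooth kernel methods reduce to polynomial fitting [4, 2].
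- **Symmetric coordinates.** Writing bivariate polynomials in the coordinates $(s+s',ss')$ is Koornwinder's device [14].

The new step is to use a few additional input points to dictate the order in which the kernel acquires the polynomials of one fixed degree.

## 4 Almost everywhere convergence

In this section the kernel is fixed. The first result adapts the Rademacher–Menshov theorem and the Kaczmarz–Menshov summability argument [1, 13] to the ridge path.

**Theorem 4.1.** *Suppose that $\mathcal H$ is dense in $L^2(P_Z)$, that $\|Y\|\le1$ and that $\|F\|_{w_*}<\infty$. Let $(\lambda_n)$ be deterministic, with*

$$\lambda_n\to0,\qquad n\lambda_n^2/\log n\to\infty. \tag{3}$$

*Then, with probability one, $\hat F_{n,\lambda_n}(z)\to F(z)$ at $P_Z$-almost every $z$.*

For $\lambda_n=n^{-a}$ with $0<a<1/2$, Theorems 3.1 and 4.1 both apply. For the Gaussian kernel in dimension at least two, the weight $w_*$ is thus sufficient, and no weight of smaller order is.

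Some kernels need no condition on $F$. This follows from the maximal ergodic theorem.

**Theorem 4.2.** *Under (3), the estimate (1) with the kernel $e^{-|z-z'|}$ on $\mathbb R$ is universally pointwise consistent.*

Definition 2.1 depends on $Z$ only through the $\sigma$-algebra it generates. If the sets $A_1,A_2,\dots$ generate the $\sigma$-algebra of $\mathcal Z$, we may therefore replace $Z$ by $\iota(Z)$, where $\iota=\sum_l3^{-l}\mathbf 1_{A_l}$. So every such space carries a kernel, namely $e^{-|\iota(z)-\iota(z')|}$, for which the empirical CME is universally pointwise consistent.

## 5 Construction of the distribution

We work in $\mathbb R^2$ with $\gamma_0=1$. Let $\Pi_N$ be the space of bivariate polynomials of total degree at most $N$, and let $\|p\|_{\rm co}$ be the largest absolute coefficient of a polynomial $p$. Throughout, $N\ge16$ is a multiple of 8.

### 5.1 Nested projections on a Chebyshev grid

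The extreme points and the zeros of the Chebyshev polynomial $T_N$ are

$$s_i=\cos\frac{i\pi}N\quad(0\le i\le N),\qquad \alpha_l=\cos\vartheta_l,\quad\vartheta_l=\frac{(l-\frac12)\pi}N\quad(1\le l\le N).$$

Let $\nu$ give mass $1/(2N)$ to each of $s_0$ and $s_N$, and mass $1/N$ to each other $s_i$. Let $\omega$ be the image of $\nu\otimes\nu$ under $(s,s')\mapsto(s+s',ss')$. Its support $\Omega$, which we call the *grid*, lies in the disc of radius 3.

Put $\theta_l=(1,\alpha_l)$. For $p\in\Pi_N$, let $\Lambda_l(p)$ be the value at $\theta_l$ of the homogeneous part of $p$ of degree $N$. Define

$$W_j=\{p\in\Pi_N:\Lambda_l(p)=0\text{ for all }l>j\},\qquad1\le j\le N.$$

**Lemma 5.1.**

1. *Restriction identifies $\Pi_N$ with $L^2(\omega)$, and $\|p\|_{\rm co}\le e^{CN^2}\max_\Omega|p|$ for an absolute constant $C$.*
2. *There are mutually orthogonal nonzero $\psi_1,\dots,\psi_N\in L^2(\omega)$ with $|\psi_l|\le3$ and $\Lambda_l(p)=2^{N-1}\langle p,\psi_l\rangle/\|\psi_l\|^2$ for all $p\in\Pi_N$.*
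3. *There is $f\in L^2(\omega)$ with $|f|\le2$ whose orthogonal projections $f_j$ onto $W_j$ satisfy*

$$\omega\Big(\max_{j<N}f_j\ge\frac{\log N}{44}\Big)\ge\frac18,\qquad\omega\Big(\min_{j<N}f_j\le-\frac{\log N}{44}\Big)\ge\frac18 .$$

### 5.2 Anchors

We shrink the grid and add one point, called an *anchor*, in each direction $\theta_l$. A function that is bounded at the $l$-th anchor can have a substantial value of $\Lambda_l$ on the grid only if its RKHS norm is large. The closer the anchor, the larger the norm required.

Set

$$t=\exp(-N^{14}),\qquad\Gamma_N=t^{16N}\Omega\ \cup\ \{t^{4(N+l)}\theta_l:1\le l\le N\}.$$

To accommodate a varying bandwidth, we allow a dilation $\kappa\in[1,t^{-4}]$ and write

$$\epsilon=\kappa t^{16N},\qquad r_l=\kappa t^{4(N+l)},\qquad\rho_l=\epsilon^{-N}/r_l .$$

For a finite set $A\subset\mathbb R^2$, let $S=A+\kappa\Gamma_N$. Let $V_j$ be the space of functions $v$ on $S$ such that, for every $a\in A$, the function $x\mapsto v(a+\epsilon x)$ on $\Omega$ belongs to $W_j$. The values at the anchors are unrestricted.

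**Lemma 5.2.** *Fix $M\geq1$ and $\Delta>0$. There is $C$ such that the following holds for all large $N$, with $K=e^{CN^2}$, for every $\kappa\in[1,t^{-4}]$ and every set $A$ of at most $M$ points at mutual distances at least $\Delta$.*

1. *If $v\in V_j$ and $\max_S|v|\le1$, there is $g\in\mathcal H_1$ with $\|g\|\le K\rho_j$ and $\max_S|g-v|\le t$.*
2. *If $j<N$, and $g\in\mathcal H_1$ satisfies $\|g\|\le Nt\rho_{j+1}$ and $\max_S|g|\le N^2$, there is $v\in V_j$ with $\max_S|g-v|\le Kt$.*

When $\lambda^{-1/2}$ lies well between $\rho_j$ and $\rho_{j+1}$, ridge regression should therefore act as the projection onto $V_j$. Lemma 5.3 makes this precise.

### 5.3 Iterating across scales

Start with $S_0=\{0\}$, $m_0(z)=\frac12e^{-|z|^2/2}$ and $\tau_0=1/16$. At stage $q\ge1$, choose a large $N=N_q$, define $t$ as above, and set

$$\lambda_*=t^{32N^2+8N},\qquad\gamma_*=\lambda_*^b,\qquad\delta_q=\frac q{\log N},\qquad S_q=S_{q-1}+\gamma_*\Gamma_N.$$

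We require that the translates making up $S_q$ are disjoint, and that

$$t+3\delta_q\le2^{-q}\min_{q'<q}\tau_{q'}. \tag{4}$$

The proofs impose finitely many further lower bounds on $N_q$. They depend only on $q$, $b$, $w$ and the earlier stages.

Regard $f$ and $f_j$ as functions on $S_q$, by copying them to every grid and setting them to zero at the anchors. Apply Lemma 5.2(1) to $f/2$ with $j=N$ and $\kappa=1$, in the coordinates $z/\gamma_*$. For large $N$, this gives $g_q\in\mathcal H_{\gamma_*}$ with

$$\max_{S_q}|g_q-f|\le2t,\qquad\|g_q\|\le\exp(N^{17}). \tag{5}$$

Put $m_q=m_{q-1}+\delta_qg_q$. The *windows* of stage $q$ are the intervals

$$I_{q,j}=\Big\{\lambda>0:\ t^{4j+3}\le(\lambda/\lambda_*)^{\frac12+b(N+1)}\le t^{4j+1}\Big\},\qquad1\le j<N.$$

To finish the stage, choose $\tau_q\in(0,t]$ less than half the minimum distance in $S_q$. Take it so small that a displacement of at most $\tau_q$ changes each of the following functions by at most $t$:

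- $g_q$ and $m_q$;
- every $g\in\mathcal H_{\lambda^b}$ with $\|g\|\le N\lambda^{-1/2}$, for every $\lambda$ in a window of stage $q$.

This is possible because these functions are uniformly Lipschitz, by Lemma A.1(1) with $D=0$.

Now let $U_1,U_2,\dots$ be independent, with $U_q\in\gamma_*\Gamma_{N_q}$. With probability $1/2$, $U_q$ is a grid point drawn from the scaled copy of $\omega$, and otherwise it is a uniformly chosen anchor. Define

$$Z=\sum_{q\ge1}U_q,\qquad Z^{(q)}=U_1+\dots+U_q .$$

By (4), $Z$ has compact support $\mathcal C$, and $|Z-Z^{(q)}|\le\tau_q$. Thus $Z^{(q)}$ is the point of $S_q$ nearest to $Z$, and we use the notation $z^{(q)}$ for every $z\in\mathcal C$.

Within distance $\tau_q$ of $S_q$ we have $|g_q|\le3$. Hence $m=\lim_qm_q$ exists uniformly on $\mathcal C$, where $|m-m_q|\le\tau_q$. The case $q=0$ shows that $m\in[\frac14,\frac34]$ on $\mathcal C$. By Tietze's theorem, we extend $m$ continuously with values in the same interval.

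**Lemma 5.3.** *The $N_q$ can be chosen so that the following holds for every square-integrable $Y$ with $\mathbb E[Y\mid Z]=m(Z)$. With probability one, for all large $q$,*

$$\big|\hat m_{n,\lambda}(z)-\delta_qf_j(z^{(q)})\big|\le2$$

*simultaneously for all $n\ge N_q^{13}$, $1\le j<N_q$, $\lambda\in I_{q,j}$ and $z\in\mathcal C$.*

## 6 Conclusion

Expanding the regression function spectrally in $L^2$ turns pointwise consistency into a question about nested projections. For the Gaussian kernel in dimension at least two, we showed that these projections can diverge almost everywhere, and we found the exact order of spectral smoothness that prevents it.

Our input distribution is singular, and we do not know whether divergence can occur for one with a density. The construction needs many polynomials of the same degree, so it does not decide the case of the Gaussian kernel on the line, or that of finitely smooth kernels in higher dimensions. Tuning rules that are not gradual are also outside its scope.

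## References

[1] G. Alexits. *Convergence Problems of Orthogonal Series*. Pergamon, 1961.

[2] S. Barthelmé, P.-O. Amblard, N. Tremblay and K. Usevich. Gaussian process regression in the flat limit. *Ann. Statist.*, 2023.

[3] L. Devroye. On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.*, 1981.

[4] T. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 2002.

[5] N. Dunford and J. Schwartz. *Linear Operators, Part I*. Interscience, 1958.

[6] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[7] S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*, 2020.

[8] K. Fukumizu, L. Song and A. Gretton. Kernel Bayes' rule: Bayesian inference with positive definite kernels. *JMLR*, 2013.

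[9] W. Greblicki, A. Krzyżak and M. Pawlak. Distribution-free pointwise consistency of kernel regression estimate. *Ann. Statist.*, 1984.

[10] S. Grünewälder, G. Lever, L. Baldassarre, S. Patterson, A. Gretton and M. Pontil. Conditional mean embeddings as regressors. *ICML*, 2012.

[11] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[12] I. Klebanov, I. Schuster and T. J. Sullivan. A rigorous theory of conditional mean embeddings. *SIAM J. Math. Data Sci.*, 2020.

[13] B. Kashin and A. Saakyan. *Orthogonal Series*. AMS, 1989.

[14] T. Koornwinder. Orthogonal polynomials in two variables which are eigenfunctions of two algebraically independent partial differential operators, I. *Indag. Math.*, 1974.

[15] Z. Li, D. Meunier, M. Mollenhauer and A. Gretton. Optimal rates for regularized conditional mean embedding learning. *NeurIPS*, 2022.

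[16] D. Menchoff. Sur les séries de fonctions orthogonales. *Fund. Math.*, 1923.

[17] G. Mnatsakanyan. On almost-everywhere convergence of Malmquist–Takenaka series. *J. Funct. Anal.*, 2022.

[18] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 1961.

[19] O. Kallenberg. *Foundations of Modern Probability*, second edition. Springer, 2002.

[20] J. Park and K. Muandet. A measure-theoretic approach to kernel conditional mean embeddings. *NeurIPS*, 2020.

[21] R. Platte and T. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.*, 2005.

[22] C. Rasmussen and C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[23] T. Rivlin. *Chebyshev Polynomials*, second edition. Wiley, 1990.

[24] S. Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constr. Approx.*, 2007.

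[25] L. Song, J. Huang, A. Smola and K. Fukumizu. Hilbert space embeddings of conditional distributions with applications to dynamical systems. *ICML*, 2009.

[26] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[27] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 2006.

[28] E. Vazquez and J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. *mODa 9*, 2010.

## A Taylor polynomials in the Gaussian RKHS

Write $J_a^Dg$ for the Taylor polynomial of degree $D$ of $x\mapsto g(a+x)$ at $0$.

**Lemma A.1.**

1. *For $g\in\mathcal H_1$ and $D\ge0$, we have $|g(a+x)-J_a^Dg(x)|\le2\|g\|\,|x|^{D+1}$.*
2. *Let $A$ have at most $M$ points at mutual distances at least $\Delta$. For $D\ge1$ and polynomials $Q_a\in\Pi_D$, there is $g\in\mathcal H_1$ with $J_a^Dg=Q_a$ for all $a\in A$ and $\|g\|\le e^{CD^2}\max_a\|Q_a\|_{\rm co}$. Here $C$ depends only on $M$ and $\Delta$.*

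*Proof.* (1) Differentiating the kernel shows that the $n$-th derivative in a unit direction, at any point, is a functional on $\mathcal H_1$ of squared norm $(2n-1)!!\le2^nn!$. Apply Taylor's formula with $n=D+1$, and use $2^n/n!\le2$.

(2) The functions $e^{-|x|^2/2}x^\beta/\sqrt{\beta!}$ form an orthonormal basis of $\mathcal H_1$. For an entire function $G$ with real coefficients, it follows [18, 27] that

$$\big\|e^{-|x|^2/2}G(x)\big\|^2=\pi^{-2}\int_{\mathbb C^2}|G(\zeta)|^2e^{-|\zeta|^2}\,d\zeta. \tag{6}$$

The norm is also translation invariant. Assume $\|Q_a\|_{\rm co}\le1$, and put

$$u_a(x)=\prod_{a'\in A\setminus\{a\}}\cos\Big(\frac\pi2\,\frac{x\cdot(a'-a)}{|a'-a|^2}\Big).$$

Then $u_a(0)=1$, $u_a(a'-a)=0$ and $|u_a(\zeta)|\le e^{C|\zeta|}$. Moreover, $|u_a|\ge1/2$ on a polydisc about $0$ whose radius depends only on $M$ and $\Delta$.

Let $P_a$ be the degree-$D$ Taylor polynomial at $0$ of $Q_a\,e^{(x_1^2+x_2^2)/2}u_a^{-D-1}$. Cauchy's estimates give $\|P_a\|_{\rm co}\le C^D$. Thus $G_a=u_a^{D+1}P_a$ satisfies $|G_a(\zeta)|\le e^{CD(1+|\zeta|)}$, after enlarging $C$.

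Define $g_a(a+x)=e^{-|x|^2/2}G_a(x)$. Then $J_a^Dg_a=Q_a$, and $J_{a'}^Dg_a=0$ for $a'\ne a$. By (6), $\|g_a\|\le e^{C'D^2}$. Take $g=\sum_ag_a$. ∎

## B Proofs

### Proof of Lemma 5.1

(1) The substitution $P(s,s')=p(s+s',ss')$ maps $\Pi_N$ injectively into the symmetric polynomials of degree at most $N$ in each variable. Both spaces have dimension $(N+1)(N+2)/2$, so the map is bijective. Interpolation in each variable identifies the second space with the symmetric functions on $\{s_0,\dots,s_N\}^2$, that is, with $L^2(\omega)$.

The nodes $s_i$ are at least $2/N^2$ apart. Lagrange's formula therefore gives $|P(s,s')|\le e^{CN^2}\max_\Omega|p|$ for complex $|s|,|s'|\le2$. Every point of the complex unit polydisc equals $(s+s',ss')$ for such $s,s'$. Cauchy's estimates now bound $\|p\|_{\rm co}$.

(2) Let $\ell_1,\dots,\ell_N$ be the Lagrange polynomials of degree $N-1$ for the nodes $\alpha_l$. Both $\nu$ and the uniform law on $\{\alpha_l\}$ integrate $T_1,\dots,T_{2N-1}$ to zero [23], so they agree on all polynomials of degree at most $2N-1$. Consequently $\ell_1,\dots,\ell_N,T_N$ is an orthogonal basis of $L^2(\nu)$, with $\|\ell_l\|^2=1/N$. In particular, $|\ell_l(s_i)|\le\sqrt2$. Also, $T_N(s_i)=(-1)^i$. Set

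$$\psi_l(s,s')=\ell_l(s)T_N(s')+T_N(s)\ell_l(s').$$

These functions are mutually orthogonal and bounded by $2\sqrt2$ on the grid.

Since $(\alpha_l+s',\alpha_ls')=(\alpha_l,0)+s'\theta_l$, the number $\Lambda_l(p)$ is the coefficient of $s'^N$ in $P(\alpha_l,s')$. Expand $P$ in the tensor basis. Among the first factors, only $\ell_l$ is nonzero at $\alpha_l$. Among the second factors, only $T_N$ has degree $N$, and its leading coefficient is $2^{N-1}$. So $\Lambda_l(p)$ is $2^{N-1}$ times the coefficient of $\ell_l\otimes T_N$. By symmetry of $P$, that coefficient is $\langle p,\psi_l\rangle/\|\psi_l\|^2$.

(3) Take

$$f=T_{N-1}(s)T_N(s')+T_N(s)T_{N-1}(s')=\sum_{l=1}^NT_{N-1}(\alpha_l)\psi_l .$$

Then $|f|\le2$. By part (2), $W_j$ is the orthogonal complement of $\{\psi_l:l>j\}$, so $f_j$ is the sum of the first $j$ terms. We have

$$\ell_l(s)=\frac{T_N(s)}{T_N'(\alpha_l)(s-\alpha_l)},\qquad\frac{T_{N-1}(\alpha_l)}{T_N'(\alpha_l)}=\frac{\sin^2\vartheta_l}N,$$

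and hence

$$f_j(s_i,s_{i'})=\frac{(-1)^{i+i'+1}}N\sum_{l\le j}\sin^2\vartheta_l\Big(\frac1{\alpha_l-s_i}+\frac1{\alpha_l-s_{i'}}\Big).$$

Let $N/4\le i,i'<3N/4$ and $j=\min(i,i')$. Every term of the sum is positive, and $\alpha_l-s_j\le(j-l+\frac12)\pi/N$. For $j-N/8<l\le j$ we have $\sin\vartheta_l\ge\sin(\pi/8)$. Therefore

$$(-1)^{i+i'+1}f_j(s_i,s_{i'})\ge\frac{\sin^2(\pi/8)}\pi\sum_{h=0}^{N/8-1}\frac1{h+\frac12}\ge\frac{\log(N/4)}{22}\ge\frac{\log N}{44}.$$

The pairs in this range with a given parity of $i+i'$ have total mass $1/8$. ∎

### Proof of Lemma 5.2

In this proof, $K$ denotes a quantity $e^{CN^2}$, where $C$ depends only on $M$ and $\Delta$ and may increase from line to line. The definitions give

$$r_1^4\le\epsilon\le r_N^2,\qquad\epsilon/r_l\le t^{8N},\qquad\rho_l\,\epsilon^{N+1}\le t^{8N},\qquad\epsilon^{-N}\le\rho_1\le\dots\le\rho_N. \tag{7}$$

If $p\in\Pi_N$ and $\|p\|_{\rm co}\le K$, separating the top homogeneous part gives

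$$\big|(\epsilon/r_l)^Np(r_l\theta_l/\epsilon)-\Lambda_l(p)\big|\le K\epsilon/r_l. \tag{8}$$

(1) Fix $a\in A$, and let $p\in W_j$ represent $v$ on $a+\epsilon\Omega$. By Lemma 5.1(1), $\|p\|_{\rm co}\le K$.

The homogeneous polynomials $H_l(x)=x_1^{N+1}\ell_l(x_2/x_1)$ have degree $N+1$ and satisfy $H_l(\theta_{l'})=\mathbf 1\{l=l'\}$. Their coefficients are bounded by $K$, because the $\alpha_l$ are at least $2/N^2$ apart. Define

$$Q_a(x)=p(x/\epsilon)+\sum_{l=1}^N\beta_lH_l(x),\qquad\beta_l=\frac{v(a+r_l\theta_l)-p(r_l\theta_l/\epsilon)}{r_l^{N+1}} .$$

Then $Q_a$ reproduces $v$ exactly at the anchors of $a$. By (8),

$$|\beta_l|\le r_l^{-N-1}+\rho_l|\Lambda_l(p)|+K\epsilon^{-N}\frac\epsilon{r_l^2}\le K\rho_j .$$

The last inequality uses (7) and the fact that $\Lambda_l(p)=0$ for $l>j$. Thus $\|Q_a\|_{\rm co}\le K\rho_j$. On the grid, $Q_a$ differs from $v$ by at most $K\rho_j\epsilon^{N+1}\le Kt^{8N}$.

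Apply Lemma A.1(2) with $D=4N+3$ to obtain $g$ with $\|g\|\le K\rho_j$. Every $x\in\kappa\Gamma_N$ has $|x|\le2r_1$. By Lemma A.1(1) and (7),

$$|g(a+x)-Q_a(x)|\le K\rho_jr_1^{4N+4}\le K\rho_j\epsilon^{N+1}\le Kt^{8N}.$$

For large $N$, the total error is at most $t$.

(2) Fix $a\in A$, and define $p\in\Pi_N$ by $p(x/\epsilon)=J_a^Ng(x)$. On the grid, the Taylor remainder is at most $2Nt\rho_{j+1}(3\epsilon)^{N+1}\le t$. So $\max_\Omega|p|\le N^2+1$, and hence $\|p\|_{\rm co}\le K$.

At the $l$-th anchor, Taylor's formula gives

$$|p(r_l\theta_l/\epsilon)|\le N^2+2Nt\rho_{j+1}(2r_l)^{N+1}.$$

Multiply by $(\epsilon/r_l)^N$ and use (8). For $l>j$, this yields

$$|\Lambda_l(p)|\le K\frac\epsilon{r_l}+Kt\frac{r_l}{r_{j+1}}\le Kt .$$

By Lemma 5.1(2), the polynomial $p-2^{1-N}\sum_{l>j}\Lambda_l(p)\psi_l$ lies in $W_j$ and differs from $p$ by at most $Kt$ on $\Omega$. Use it to define $v$ on the grid of $a$, and set $v=g$ at the anchors. ∎

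### Proof of Lemma 5.3

Fix a stage $q$, write $N=N_q$, and let $\pi_q$ be the law of $Z^{(q)}$. Constants, including those in $O(\cdot)$ and $K$, depend only on $q$ and the earlier stages. The set $S_q$ has $O(N^2)$ points, each of mass at least $cN^{-2}$.

*Step 1: sampling.* For $x\in S_q$, put

$$\hat\pi_n(x)=\frac1n\sum_{i\le n}\mathbf 1\{Z_i^{(q)}=x\},\qquad\hat y_n(x)=\frac1n\sum_{i\le n}Y_i\mathbf 1\{Z_i^{(q)}=x\}.$$

The sample means $\bar\xi_n$ of a square-integrable variable $\xi$ form a reverse martingale. Doob's inequality [19] gives

$$P\Big(\sup_{n\ge n_0}|\bar\xi_n-\mathbb E\xi|>\eta\Big)\le\frac{\mathbb E\xi^2}{n_0\eta^2}.$$

Take $n_0=N^{13}$ and $\eta=N^{-6}$, and sum over $x$. Outside an event of probability at most $(1+\mathbb EY^2)/N$, all the $\hat\pi_n(x)$ and $\hat y_n(x)$ with $n\ge N^{13}$ are within $N^{-6}$ of their means.

By (4), $N_q\ge e^q$. The Borel–Cantelli lemma therefore gives these bounds for all large $q$, almost surely. By the strong law, also $\sup_n\frac1n\sum_{i\le n}Y_i^2\le q^2$ for all large $q$. We assume both from now on.

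Since $|m(Z)-m_q(Z^{(q)})|\le2t$, we have

$$\hat\pi_n(x)=\pi_q(x)+O(N^{-6}),\qquad\hat y_n(x)=\pi_q(x)m_q(x)+O(N^{-6}). \tag{9}$$

*Step 2: rescaling.* Let $\lambda\in I_{q,j}$, $\gamma=\lambda^b$ and $\kappa=(\lambda_*/\lambda)^b$. The definition of the window gives $\lambda\le\lambda_*$ and $1\le\kappa^{N+1}\le t^{-4j-3}$. Hence $\kappa\in[1,t^{-4}]$.

In the coordinates $z/\gamma$, the RKHS becomes $\mathcal H_1$ and $S_q$ becomes $S_{q-1}/\gamma+\kappa\Gamma_N$. As $\gamma\le1$, the separation of the centres does not decrease, so Lemma 5.2 applies. Moreover,

$$\sqrt\lambda\,\rho_l=t^{-4l}(\lambda/\lambda_*)^{\frac12+b(N+1)},$$

and therefore

$$\sqrt\lambda\,\rho_j\le t,\qquad\lambda^{-1/2}\le t\rho_{j+1}. \tag{10}$$

*Step 3: the estimate is close to $V_j$.* Write $g=\hat m_{n,\lambda}$. Comparison with the zero function in (1) gives

$$\|g\|\le q\lambda^{-1/2}\le Nt\rho_{j+1},\qquad\frac1n\sum_ig(Z_i)^2\le4q^2 .$$

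By the choice of $\tau_q$, we have $|g(z)-g(z^{(q)})|\le t$ on $\mathcal C$. Together with (9), this gives $\max_{S_q}|g|=O(N)$. Lemma 5.2(2) then provides $\hat v\in V_j$ with $\max_{S_q}|g-\hat v|\le Kt$.

*Step 4: the residual is almost orthogonal to $V_j$.* Let $v\in V_j$ with $\max|v|\le1$, and let $h$ be its approximant from Lemma 5.2(1). By (10), $\|h\|\le Kt\lambda^{-1/2}$. The choice of $\tau_q$ then gives $|h(z)-v(z^{(q)})|\le2t$ on $\mathcal C$.

The first-order condition for (1) in the direction $h$ is

$$\frac1n\sum_i\big(Y_i-g(Z_i)\big)h(Z_i)=\lambda\langle g,h\rangle=O(Kt).$$

The left side equals $\sum_x\big(\hat y_n(x)-\hat\pi_n(x)\hat v(x)\big)v(x)+O(Kt)$. This sum has $O(N^2)$ terms, and $\hat v=O(N)$. By (9),

$$\langle m_q-\hat v,v\rangle_{L^2(\pi_q)}=O(N^{-3}). \tag{11}$$

*Step 5: identifying the projection.* Let $\bar m$ be the function on $S_q$ that equals $m_{q-1}(a)$ throughout $a+\gamma_*\Gamma_N$, for each $a\in S_{q-1}$. Then $\bar m\in V_j$ and $|\bar m|\le1$. By (5) and the Lipschitz continuity of $m_{q-1}$, we have $m_q=\bar m+\delta_qf+O(t)$ on $S_q$. Also, $f-f_j$ is orthogonal to $V_j$ in $L^2(\pi_q)$.

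Put $v^*=\bar m+\delta_qf_j-\hat v\in V_j$. Then (11) gives $\langle v^*,v\rangle=O(N^{-3})$. If $v^*\neq0$, take $v=v^*/\max|v^*|$ to obtain

$$cN^{-2}\max|v^*|=O(N^{-3}).$$

Thus $g(z)=\bar m(z^{(q)})+\delta_qf_j(z^{(q)})+O(1/N)$ on $\mathcal C$. The constant does not depend on $Y$ or on later stages, so $N_q$ can be chosen to make the last term at most 1 in absolute value. ∎

### Proof of Theorem 3.1

Rescaling reduces the theorem to $\gamma_0=1$. For $d>2$, place the construction in a coordinate plane. The estimate on that plane depends only on the restriction of the kernel. So take $P_Z$ and $m$ from Section 5.3.

*Divergence.* The events

$$\Big\{\max_{j<N_q}\delta_qf_j(Z^{(q)})\ge q/44\Big\},\qquad q\geq1,$$

are independent, since the $q$-th depends only on $U_q$. By Lemma 5.1(3), each has probability at least $1/16$. The same is true of the events on which the minimum is at most $-q/44$. Let $\mathcal D$ be the set of $z\in\mathcal C$ at which events of both kinds occur infinitely often. The second Borel–Cantelli lemma gives $P_Z(\mathcal D)=1$.

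Let $(\lambda_n)$ be gradual, with $\lambda_{n+1}\ge c_0\lambda_n$ and $0<c_0<1$. The windows of stage $q$ lie below $t=\exp(-N_q^{14})$. The ratio of their endpoints is $t^{-2/(1/2+b(N_q+1))}$, which tends to infinity with $q$. For large $q$, the first $\lambda_n$ that does not exceed the upper endpoint of $I_{q,j}$ therefore belongs to $I_{q,j}$. Its index satisfies

$$\lambda_1c_0^{n-1}\le\exp(-N_q^{14}),$$

so $n\ge N_q^{13}$ for large $q$.

At these indices, Lemma 5.3 applies. For each $z\in\mathcal D$, it gives $\hat m_{n,\lambda_n}(z)\ge q/44-2$ for infinitely many $q$, and $\hat m_{n,\lambda_n}(z)\le2-q/44$ for infinitely many $q$.

*Smoothness.* Let $b=0$ and $w=o(w_*)$. Then $w(u)\le C_w\sqrt u$ for some $C_w$. Splitting the spectrum at $1/\sigma_i=u$ gives, for $g\in\mathcal H_1$,

$$\|g\|_w^2\le w(u)\|g\|_{L^2(P_Z)}^2+C_wu^{-1/2}\|g\|_{\mathcal H_1}^2 .$$

Take $u=\exp(4N^{17})$ with $N=N_q$. By (5) and the bound $|g_q|\le3$ on $\mathcal C$,

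$$\|\delta_qg_q\|_w^2\le\frac{q^2\big(9w(\exp(4N^{17}))+C_w\big)}{(\log N)^2}.$$

The right side does not depend on later stages, and it tends to zero as $N\to\infty$. Choose $N_q$ so that it is at most $4^{-q}$. Since $m_0\in\mathcal H_1$, the triangle inequality and Fatou's lemma give $\|m\|_w\le\|m_0\|_w+1<\infty$. ∎

### Proof of Theorem 4.1

For $j\geq0$, let $B_j$ be the sum of the terms $e_ic_i$ with $2^{-j-1}<\sigma_i\le2^{-j}$, and put $\Sigma_J=\sum_{j\le J}B_j$. We write $\|\cdot\|_2$ for the norm of $L^2(P_Z;\mathcal Y)$.

*Step 1: $\Sigma_J\to F$ almost everywhere.* The $B_j$ are orthogonal, and the hypothesis gives $\sum_j\|B_j\|_2^2\log^2(j+2)<\infty$. It follows that $\sum_p\|F-\Sigma_{2^p-1}\|_2^2<\infty$, so $\Sigma_{2^p-1}\to F$ almost everywhere.

An initial segment of $[2^p,2^{p+1})$ is a union of at most $p+1$ dyadic intervals, at most one of each length. The Cauchy–Schwarz inequality and orthogonality give

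$$\mathbb E\max_{2^p\le J<2^{p+1}}\|\Sigma_J(Z)-\Sigma_{2^p-1}(Z)\|^2\le(p+1)^2\sum_{2^p\le j<2^{p+1}}\|B_j\|_2^2 .$$

The right side is summable in $p$, which proves the claim.

*Step 2: the ridge path follows $\Sigma_J$.* This step holds for every $F\in L^2(P_Z;\mathcal Y)$. For $\lambda=2^{-J}$, equation (2) shows that the coefficient of $e_ic_i$ in $F_\lambda-\Sigma_J$ has absolute value at most $2\min(\sigma_i/\lambda,\lambda/\sigma_i)$. Hence

$$\sum_J\|F_{2^{-J}}-\Sigma_J\|_2^2\le C\|F\|_2^2 .$$

Let $\mathsf C$ be the positive bounded operator $G\mapsto\mathbb E[k(Z,\cdot)G(Z)]$ on $\mathcal G$. Then $F_\lambda=(\mathsf C+\lambda)^{-1}\mathbb E[k(Z,\cdot)Y]$, so $\lambda\mapsto F_\lambda(z)$ is continuously differentiable for every $z$. By (2),

$$\int_0^\infty\|\lambda\,\partial_\lambda F_\lambda\|_2^2\,\frac{d\lambda}\lambda=\frac16\sum_i\|c_i\|^2<\infty.$$

For $\lambda\in[2^{-J-1},2^{-J}]$, the Cauchy–Schwarz inequality gives

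$$\|F_\lambda(z)-F_{2^{-J}}(z)\|^2\le\int_{2^{-J-1}}^{2^{-J}}\|u\,\partial_uF_u(z)\|^2\,\frac{du}u .$$

Combining these three displays, we get

$$\sup_{2^{-J-1}\le\lambda\le2^{-J}}\|F_\lambda(z)-\Sigma_J(z)\|\to0\quad\text{for almost every }z. \tag{12}$$

*Step 3: sampling.* This step uses only $\|Y\|\le1$ and (3). Let $\xi_i=k(Z_i,\cdot)(Y_i-F_\lambda(Z_i))\in\mathcal G$, and let $\hat{\mathsf C}$ be the empirical version of $\mathsf C$. The first-order conditions give $\mathbb E\xi_1=\lambda F_\lambda$ and

$$\hat F_{n,\lambda}-F_\lambda=(\hat{\mathsf C}+\lambda)^{-1}\Big(\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big).$$

Comparison with the zero function gives $\mathbb E\|\xi_1\|^2\le1$ and $\|\xi_1\|\le1+\lambda^{-1/2}$.

We use Bernstein's inequality in Hilbert space ([6]; see [24, Lemma 2]). If $\|\xi_1\|\le M$ and $\mathbb E\|\xi_1\|^2\le1$, then with probability at least $1-\delta$ the sample mean is within

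$$C\Big(\frac{M\log(2/\delta)}n+\sqrt{\frac{\log(2/\delta)}n}\Big)$$

of its expectation, for an absolute constant $C$. With $\delta=n^{-2}$, the Borel–Cantelli lemma gives, almost surely,

$$\sup_z\|\hat F_{n,\lambda_n}(z)-F_{\lambda_n}(z)\|=O\Big(\frac{\log n}{n\lambda_n^{3/2}}+\sqrt{\frac{\log n}{n\lambda_n^2}}\Big)\to0. \tag{13}$$

Step 1, (12) and (13) prove the theorem. ∎

### Proof of Corollary 3.2

For (1), choose $\phi$ in the RKHS of $k_{\mathcal X}$ with $\phi(\pm1)=\pm1$. The estimate is linear in the responses, so $\langle\phi,\hat F_{n,\lambda}(z)\rangle$ is the scalar ridge estimate with response $X$. Theorem 3.1 now gives (1) and (2).

For (3), the posterior mean with noise variance $s^2$ is $\hat m_{n,s^2/n}$, and the sequence $s^2/n$ is gradual.

For (4), take $Y=m(Z)$ and $\lambda_n=n^{-1/4}$. Theorem 3.1 and (13) show that $m_{\lambda_n}(z)$ is unbounded for almost every $z$. By (12), so is $\Sigma_J(z)$. ∎

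### Proof of Theorem 4.2

The RKHS is the Sobolev space $H^1(\mathbb R)$, with $\|g\|^2=\frac12\int(g^2+g'^2)$. Let $R_\lambda$ be the operator $F\mapsto F_\lambda$ in (2). If a scalar target takes values in $[0,1]$, clipping a candidate $g$ to $[0,1]$ increases neither its loss nor its norm. By uniqueness of the minimiser, $0\le\varphi\le1$ implies $0\le R_\lambda\varphi\le1$.

Thus $R_\lambda$ preserves positivity and contracts $L^\infty(P_Z)$. Being symmetric, it also contracts $L^1(P_Z)$. These properties pass to the semigroup $Q_s=\lim_nR_{s/n}^n$, whose eigenvalues are $e^{-s/\sigma_i}$.

For such a semigroup, the maximal ergodic theorem [5, Section VIII.7] states that the averages $A_T=T^{-1}\int_0^TQ_s\,ds$ satisfy $\|\sup_T|A_T\varphi|\|_2\le C\|\varphi\|_2$. Since

$$R_\lambda=\int_0^\infty se^{-s}A_{\lambda s}\,ds,$$

the same bound holds for $\sup_\lambda|R_\lambda\varphi|$. For $\mathcal Y$-valued $F$, positivity gives $\|R_\lambda F(z)\|\le(R_\lambda\|F\|)(z)$ almost everywhere, simultaneously in $\lambda$ by continuity.

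Let $F'$ be a finite partial sum of the expansion of $F$. Then $R_\lambda F'\to F'$ almost everywhere, so

$$\Big\|\limsup_{\lambda\to0}\|F_\lambda(\cdot)-F(\cdot)\|\Big\|_2\le(C+1)\|F-F'\|_2 .$$

The right side can be made arbitrarily small. Hence $F_\lambda\to F$ almost everywhere, and (13) completes the proof. ∎
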